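\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MIN}{\textsc{min}}
\newcommand{\MAX}{\textsc{max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\df}{def}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A logarithmic bound for policy iteration on a class of sparse random
zero-sum stochastic games with mean payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
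\maketitle

\begin{abstract}
We study policy iteration for undiscounted two player stochastic games with
perfect information, played on a random digraph with $n$ states and fixed
out-degree. All states use the same local rule, and the rewards are
independent, with a Gaussian component of any fixed positive variance. We
assume that every pair of actions spreads its probability over at least two
arcs, that the best action of the minimizer is generically unique, and that
the supports of the transition probabilities satisfy an explicit inequality.
We show that the multichain policy iteration algorithm of Akian,
Cochet-Terrasson, Detournay and Gaubert, started from a constant strategy,
stops with high probability after $O(\log n)$ iterations of the first player.
Any number of iterations tending to infinity already gives the optimal action
at all but $o(n)$ states. No discount factor or renewal state is assumed. The
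result applies to mean payoff Richman games (tug-of-war) of out-degree at
least four, written so that the two players name different arcs. The main
step is to prove that, on a limit tree, an infinite sequence of degenerate
iterations has only one final class.

\medskip\noindent
{\em Mathematics Subject Classification}: 91A15; 90C40; 68Q87; 05C80; 47H09.
\end{abstract}

\section{Introduction}

\paragraph{The number of policy iterations for games with mean payoff}
Policy iteration goes back to Howard~\cite{howard} for one player and to
Hoffman and Karp~\cite{hk} for two. Building on~\cite{cg}, Akian,
Cochet-Terrasson, Detournay and Gaubert~\cite{acdg} gave a version which
solves every finite stochastic game with perfect information and mean payoff.
Their proof of termination bounds the number of iterations by the number of
strategies, which is exponential.

Their experiments show a much better behavior. They considered a mean payoff
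form of Richman games~\cite{richman,pssw}, with Shapley operator
\begin{equation}\label{e-richman}
f_i(v)=\frac12\Big(\max_{i\to j}\,(r_{ij}+v_j)+\min_{i\to j}\,(r_{ij}+v_j)\Big),
\end{equation}
on random digraphs with ten arcs leaving each state. The first player needed
about $6$ iterations for $10^3$ states, and $12$ iterations for $10^6$
states~\cite[\S 7.1]{acdg}. Our aim is to prove a bound of the order suggested
by these figures.

\paragraph{Classes of games covered by earlier bounds}
Policy iteration is exponential in the worst case, by results of
Friedmann~\cite{friedmann} and Fearnley~\cite{fearnley}, and this remains true
for deterministic one player problems (Zhong and Ye~\cite{zhongye}). Christ
and Yannakakis~\cite{cy} constructed stochastic one player problems on which
superpolynomial lower bounds survive inverse polynomial perturbations of the
data.

Polynomial bounds are known for a fixed discount factor (Ye~\cite{ye}; Hansen,
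Miltersen and Zwick~\cite{hmz}), and for mean payoff games in which one state
is reached in bounded mean time under all strategies (Akian and
Gaubert~\cite{ag}). They rest on a contraction in a weighted sup-norm, and
they are at least linear in the size of the game. For \emph{deterministic}
games with perturbed rewards, Loff and Skomra~\cite{ls1,ls2} obtained
polynomial bounds for a policy iteration in which the discount factor is
gradually increased; see also~\cite{acl}. None of these results applies
to~\eqref{e-richman} on a sparse random digraph, and we know of no earlier
polynomial bound for policy iteration in that setting.

\paragraph{A logarithmic bound for sparse random games}
We take $n$ states, each with $d$ arcs whose heads are uniformly distributed.
The rewards of the arcs are independent copies of a bounded variable plus a
Gaussian noise. A fixed local rule says how the actions of the players
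determine a probability on the $d$ arcs. We make three assumptions on this
rule, stated in Section~\ref{s-model}: no arc gets probability one, the best
action of the minimizer is generically unique, and the supports of the
probabilities satisfy an entropy inequality.

Theorem~\ref{t-main} shows that the algorithm of~\cite{acdg}, started from a
constant strategy, stops after at most $C\log n$ iterations of the first
player with probability tending to one. The constant depends only on $d$ and
on the largest probability given to an arc. After any number of iterations
tending to infinity, however slowly, the action is optimal at all but $o(n)$
states. On the other hand, the number of iterations does tend to infinity,
unless the minimizer has a dominant action.

The assumptions hold for the operator~\eqref{e-richman} when $d\geq4$,
provided that the second player is required to name an arc different from that
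of the first. This requirement does not change the operator. They also hold
for tug-of-war with noise, and for several families of games and Markov
decision processes in which each action has its own random successors.

\paragraph{Method of proof and related ideas}
Without a discount factor, the mean payoff decreases along the iterations, but
the relative value need not. The mean payoff may stall while the relative
value oscillates between several almost closed sets of states. This is an
approximate form of the cycling at degenerate iterations exhibited
in~\cite[\S 6]{acdg}, and the spectral projection used there acts only when
the mean payoff is exactly unchanged.

We show that the strategies visited by the algorithm do not behave in this
way. A counting argument first proves that their relative values, although
they depend on the whole graph, look locally like a recursive tree process in
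the sense of~\cite{aldous}. This argument adapts the entropy inequalities of
Bowen~\cite{bowen} and of Backhausz and Szegedy~\cite{bs}. A long stretch of
almost degenerate iterations then becomes an exactly degenerate run on a tree.
As for the critical nodes in~\cite[\S 4.3]{acdg}, the final classes of such a
run are inherited from earlier iterations. We prove that there is only one
class, by a local modification argument in the spirit of Burton and
Keane~\cite{bk}. This restores monotonicity and brings the algorithm close to
the solution. From there, the error decreases geometrically in a weighted
$\ell^p$ norm.

\paragraph{Other algorithms and remaining questions}
Stochastic mean payoff games with perfect information can now be solved in
quasi-polynomial time~\cite{openai,sf}, and in polynomial time when the number
of random positions is fixed~\cite{lxf}. These results use other algorithms,
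and do not bound the number of classical policy iterations.

Our theorem does not cover the experiments of~\cite{acdg} literally: their
rewards have no noise, and their players may name the same arc. For two player
games, it does not count the inner iterations used to evaluate a strategy.
Finally, we do not claim that the order $\log n$ is optimal.

\medskip
The paper is organized as follows. Section~\ref{s-model} defines the model and
the algorithm. Section~\ref{s-sub} proves maximum principles on the random
graph. Section~\ref{s-tree} constructs the limit tree, and
Section~\ref{s-deg} studies degenerate iterations on it. The main theorem is
proved in Section~\ref{s-conv}, and examples are given in Section~\ref{s-ex}.
The estimates on the random data are in the appendix.

\section{Sparse random stochastic games with mean payoff}\label{s-model}

\subsection{The games}
A \emph{rule} consists of an integer $d\geq2$, a finite set $A$, and for each
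$a\in A$ a finite nonempty set $\sP_a$ of probability vectors on
$[d]=\{1,\dots,d\}$. We suppose that $\sP=\bigcup_a\sP_a$ has at least two
elements. For $y\in\R^d$, put
\[
\Phi_a(y)=\max_{p\in\sP_a}\ip py,\qquad \Phi(y)=\min_{a\in A}\Phi_a(y),\qquad
\gap(y)=\min_{p\neq p'\in\sP}|\ip{p-p'}y| .
\]
We call $y$ \emph{regular} if $\gap(y)>0$. The connected components of the set
of regular vectors are the \emph{cells}. They are open convex cones, stable
under the addition of constants.

Let $X$ be a random subset of $[d]$ containing each element independently with
probability $x$. Let $\beta(x)$ be the probability that $X$ contains the
support of some $p\in\sP$. Let $\alpha(x)$ be the probability that, for some
$a$, it contains the supports of all $p\in\sP_a$. Write
$\ent(x)=-x\log x-(1-x)\log(1-x)$. We assume throughout:
\begin{enumerate}
\item[(A1)] $\rho:=\max\{p_s: p\in\sP,\ s\in[d]\}<1$.
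\item[(A2)] For regular $y$, a single action $a(y)$ attains the minimum in
$\Phi(y)$.
\item[(A3)] For some $x_0\in(0,1)$, we have $\ent(x)+x\log\beta(x)<0$ on
$(0,x_0]$ and $\ent(x)+x\log\alpha(x)<0$ on $(0,1-x_0]$.
\end{enumerate}
For regular $y$, we denote by $p(a,y)$ the maximizer in $\Phi_a(y)$, and we
set $p(y)=p(a(y),y)$. The maps $a(\cdot)$ and $p(a,\cdot)$ are constant on
each cell.

The random game has state space $[n]$. The $s$-th arc of state $i$ has a head
$j(i,s)$, uniform in $[n]$, and a reward $r_{is}=\zeta_{is}+\kappa\xi_{is}$.
Here $\zeta_{is}$ has a fixed law with bounded support, $\xi_{is}$ is standard
Gaussian, $\kappa>0$ is fixed, and all these variables are independent. Thus
the rewards have a bounded, continuous and positive density $\varphi$.

In state $i$, player \MIN\ chooses $a\in A$ and then player \MAX\ chooses
$p\in\sP_a$. An arc $s$ is drawn according to $p$, \MIN\ pays $r_{is}$, and
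the state becomes $j(i,s)$. For a vector $v$ indexed by the states, let
$v[i]=(v_{j(i,s)})_{s\in[d]}$. The Shapley operator, and the operator of a
strategy $\sigma:[n]\to A$, are
\[
f_i(v)=\Phi(r_i+v[i]),\qquad f^\sigma_i(v)=\Phi_{\sigma(i)}(r_i+v[i]).
\]
By Kohlberg's theorem~\cite{kohlberg}, every piecewise affine self-map $g$ of
$\R^n$ which is nonexpansive in some norm has an \emph{invariant half-line},
that is, vectors $\eta,v$ with $g(t\eta+v)=(t+1)\eta+v$ for large $t$. For
$g=f$, the slope $\eta$ is the mean payoff of the game.

\subsection{The algorithm}
\begin{algo}[Policy iteration, \cite{cg,acdg}]\label{algo}
Fix $a_0\in A$, let $\sigma_0\equiv a_0$, and do the following for
$k=0,1,\dots$
\begin{enumerate}
\item Compute an invariant half-line $(\eta^k,v^k)$ of $f^{\sigma_k}$.
\item If it is invariant under $f$, set $N=k$ and stop.
\item Choose $\sigma_{k+1}$ such that
$f^{\sigma_{k+1}}(t\eta^k+v^k)=f(t\eta^k+v^k)$ for large $t$.
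\end{enumerate}
\end{algo}
The algorithm of~\cite{acdg} specifies how ties are broken in Step~3, and
which half-line is taken when $\eta^k=\eta^{k-1}$. Our results hold for all
such choices. We extend the sequences beyond $N$ by keeping them constant.

\subsection{Typical sequences of games}
We now list the properties of the random data which we use. They concern a
deterministic sequence of games with $n\to\infty$. All objects depend on $n$,
and this is usually left implicit. We denote by $I$ a uniformly distributed
state, and say that $u\to0$ \emph{in probability} if $u_I$ does.

Let $\bar p^a$ be the average of the elements of $\sP_a$. A \emph{kernel} $P$
assigns to each state a vector $P_i\in\sP\cup\{\bar p^a:a\in A\}$, and acts by
$(Pu)_i=\ip{P_i}{u[i]}$. It is a \emph{selection} if all $P_i$ are in $\sP$.
The kernel with rows $\bar p^{\sigma(i)}$ is denoted by $\bar P^\sigma$. A
sequence of sets $S$ is \emph{almost closed} for $P$ if $\liminf|S|/n>0$ and,
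for all but $o(n)$ states $i\in S$, the arcs charged by $P_i$ all end in $S$.
A vector $v$ is a \emph{relative value} if $\eta+v_i=\ip{P_i}{r_i+v[i]}$ for
all $i$, for some selection $P$ and some scalar $\eta$.

Let $\hat r$ be obtained from $r$ by truncating to $[-\log n,\log n]$ and
rounding to multiples of $1/\log n$, and let $\Gamma$ be the law of $\hat r_i$
in the random model. A \emph{labeling} is a map $\lambda$ from $[n]$ to a set
with $n^{o(1)}$ elements. Its \emph{defect} is the conditional entropy
\[
\df(\lambda)=H(\lambda_I\mid\hat r_I,\lambda[I]).
\]

A sequence of games is \emph{typical} if it has the following properties,
where $\Lambda\geq1$ is a constant depending only on $d$ and $\rho$, chosen in
the appendix.
\begin{enumerate}
\item[(T1)] There are weights $w_i\geq1$ with $\sum_iw_i^2=O(n)$, such that
$w_i\leq\rho^{-1/2}w_j$ for every arc $i\to j$, and
$\sum_{\text{arcs }i\to j}w_i\leq\Lambda w_j$ for every $j$.
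\item[(T2)] For every $\gamma>0$ there is $c>0$ such that, for large $n$,
every set $S$ with $|S|\leq cn$ spans at most $(1+\gamma)|S|$ arcs. For every
$L$, the out-neighborhood of depth $L$ is a tree for all but $o(n)$ states.
\item[(T3)] Along no subsequence are there two disjoint sets, one almost
closed for a selection and the other almost closed for a kernel
$\bar P^\sigma$.
\item[(T4)] $\sum_{i,s}|r_{is}|^b=O(n)$ for every $b\geq1$.
\item[(T5)] For every $\gamma>0$ there is $\varepsilon>0$ such that, for large
$n$ and every relative value $v$, at most $\gamma n$ states satisfy
$\gap(r_i+v[i])\leq\varepsilon$.
\item[(T6)] If $\df(\lambda)\to0$ and $\nu$ is the law of $\lambda_I$, then
the total variation distance between the law of $(\hat r_I,\lambda[I])$ and
$\Gamma\otimes\nu^{\otimes d}$ tends to zero.
\item[(T7)] For large $n$, the equation $\eta+v=f(v)$, with $\eta\in\R$, has
at most one solution up to adding a constant to $v$, and such a solution
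satisfies $\gap(r_i+v[i])\geq n^{-2}$ for all $i$.
\end{enumerate}

\begin{lem}\label{l-typical}
For every $\varepsilon>0$ there are events $\mathcal E_n$, of probability at
least $1-\varepsilon$ for large $n$, such that every sequence of games chosen
in these events is typical.
\end{lem}

This is proved in the appendix. Until Theorem~\ref{t-main}, we fix a typical
sequence and a run of Algorithm~\ref{algo} on each of its games, and we
suppose $n$ large. Every subsequence of a typical sequence is typical.

\section{Approximately sub-harmonic vectors}\label{s-sub}

Let $m$ be the probability on $[n]$ proportional to $w$, and let $\|\cdot\|_b$
be the norm of $L^b(m)$. By (T1) and the Cauchy--Schwarz inequality,
$m(S)\to0$ if and only if $|S|=o(n)$. Define
\[
(Tu)_i=\max_{p\in\sP}\ip p{u[i]},\qquad (Mu)_i=\max_s|u_{j(i,s)}| .
\]
The map $T$ is order preserving and sublinear, it commutes with the addition
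of constants, and $Pu\leq Tu$ for every kernel $P$. By (T1),
\begin{equation}\label{e-M}
|Tu|\leq Mu,\qquad \|Mu\|_b\leq\Lambda^{1/b}\|u\|_b .
\end{equation}
In particular, only $o(n)$ states have an arc into a given set of $o(n)$
states. We fix $q\geq2$ such that $\rho\Lambda^{1/q}<1$ and $d\rho^q\leq1/4$.
In this section, $b$ is any of the exponents $q,2q,4q$.

\begin{lem}\label{l-spread}
There are an integer $t_0$, depending only on $d$ and $\rho$, and a number
$\delta\in(0,1/2)$ independent of $n$, such that
$\|T^{t_0}u\|_b\leq\frac12\|u\|_b$ whenever $u\geq0$ and $m\{u>0\}\leq\delta$.
\end{lem}
\begin{proof}
Let $\vartheta=\max(\rho\Lambda^{1/q},\rho^{1/(8q)})<1$. Choose $t=t_0$ with
$2(t+1)\vartheta^t\leq1/2$, and let $\gamma=1/(2t)$. There are selections such
that $T^tu=P^{(1)}\cdots P^{(t)}u$. Let $W$ be the set of states from which
the support of $u$ can be reached in at most $t$ steps. By~\eqref{e-M},
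$m(W)\leq(t+1)\Lambda^t\delta$. So, if $\delta$ is small enough, (T2) shows
that any $k$ arcs inside $W$ have together at least $k/(1+\gamma)$ endpoints.

Consider the bipartite incidence graph between these arcs and their endpoints.
By Hall's theorem, it has a fractional matching in which each arc has total
weight $1/(1+\gamma)$ and each state has total weight at most one. The
bipartite matching polytope is integral, so this fractional matching is the
mean of a random matching. Each arc is unmatched with probability at most
$\gamma$. Hence all the arcs of a given walk of length $t$ in $W$ are matched
with probability at least $1/2$.

Let $X_l$ be the part of $P^{(l)}$ carried by the arcs matched to their tail,
and $Y_l$ the part carried by the other matched arcs. The latter are matched
to their head and are not loops. A state is matched at most once, so
$Y_lX_{l+1}=0$. Therefore
\[
T^tu\leq2\,\EE\,(X_1+Y_1)\cdots(X_t+Y_t)u
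=2\,\EE\sum_{l=0}^tX_1\cdots X_lY_{l+1}\cdots Y_t\,u .
\]
At most one arc of $X_l$ leaves each state. So $|X_lx|\leq\rho Mx$ for every
vector $x$, and $\|X_l\|_b\leq\vartheta$. At most one arc of $Y_l$ enters each
state. Jensen's inequality and (T1) then give
\[
\sum_iw_i|(Y_lx)_i|^b\leq\rho\sum_{\text{arcs }i\to j\text{ of }Y_l}w_i|x_j|^b
\leq\rho^{1/2}\sum_jw_j|x_j|^b ,
\]
so $\|Y_l\|_b\leq\vartheta$. The result follows from the choice of $t$.
\end{proof}

We use quantiles in place of the maximum and the minimum. Let $\tp u$ be the
least $c$ such that $m\{u>c\}\leq\delta$, and let $\bt u=-\tp(-u)$. Then
\begin{equation}\label{e-top}
m\{u\geq\tp u\}>\delta,\qquad \bt u\leq\tp u\leq\delta^{-1/q}\|u\|_q .
\end{equation}
Put $C_0=2t_0\Lambda^{t_0}$.

\begin{lem}\label{l-max}
If $\theta+u\leq Tu+e$, for a scalar $\theta\geq0$ and a vector $e\geq0$, then
$\|(u-\tp u)_+\|_b\leq C_0\|e\|_b$ and $\theta=O(\|e\|_b)$.
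\end{lem}
\begin{proof}
The vector $x=(u-\tp u)_+$ satisfies $x\leq Tx+e$, and hence
$x\leq T^{t_0}x+\sum_{l<t_0}T^le$. Lemma~\ref{l-spread} and~\eqref{e-M} give
the first bound. On the set $\{u\geq\tp u\}$, whose measure exceeds $\delta$,
we have $\theta\leq Tx+e$. This gives the second.
\end{proof}

\begin{lem}\label{l-levels}
Let $P,Q$ be kernels, and suppose that $u+g\leq Pu+e$ and $u\geq Qu-e$, with
$g,e\geq0$. Suppose that $\Delta:=\tp u-\bt u$ is positive and that
$\|e\|_q=o(\Delta)$. Then there are disjoint sets $S$ and $S'$, almost closed
for $P$ and $Q$ respectively, such that $\one_Sg/\Delta\to0$ in probability.
\end{lem}
\begin{proof}
Let $U$ be the truncation of $(u-\bt u)/\Delta$ to $[0,1]$. By
Lemma~\ref{l-max}, applied to $u$ and $-u$, the truncation changes this vector
by $o(1)$ in $L^q(m)$. So there are positive numbers $\varepsilon_n\to0$ such
that, outside $o(n)$ states,
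\[
QU\leq U+\varepsilon_n,\qquad P(1-U)+g/\Delta\leq(1-U)+\varepsilon_n .
\]
Let $c\in(0,1)$ be a lower bound for the positive entries of kernels. Put
$x_l=(2/c)^l\varepsilon_n$, and let $\ell_n\to\infty$ so slowly that
$x_{\ell_n}\to0$. For some $1\leq l\leq\ell_n$, at most $n/\ell_n$ states
satisfy $x_{l-1}<U_i\leq x_l$. If $U_i\leq x_{l-1}$ and the first inequality
holds at $i$, then $U\leq(x_{l-1}+\varepsilon_n)/c\leq x_l$ at the head of
each arc charged by $Q_i$. Moreover $m\{U=0\}>\delta$. Hence
$S'=\{U\leq x_l\}$ is almost closed for $Q$.

The same construction for $1-U$ and $P$ gives $S$. On this set $1-U=o(1)$, so
it is disjoint from $S'$, and the second inequality gives the assertion on
$g$.
\end{proof}

\begin{lem}\label{l-bounded}
For every strategy $\sigma$, every invariant half-line $(\eta,v)$ of
$f^\sigma$ has a constant slope. Moreover $|\eta|=O(1)$ and
$\|v-\tp v\|_{4q}=O(1)$, uniformly in $\sigma$ and $v$.
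\end{lem}
\begin{proof}
The slope satisfies $\eta_i=\Phi_{\sigma(i)}(\eta[i])$. So the set where it is
maximal is closed for a selection, and the set where it is minimal is closed
for $\bar P^\sigma$. Each of these sets satisfies $\one_S\leq T\one_S$, and
therefore has measure greater than $\delta$ by Lemma~\ref{l-spread}. By (T3)
they meet, so $\eta$ is constant and $\eta+v=f^\sigma(v)$.

Put $e_i=\max_s|r_{is}|$. By (T1) and (T4), $\|e\|_{4q}=O(1)$.
Lemma~\ref{l-max}, applied to $v$ or $-v$ according to the sign of $\eta$,
gives $|\eta|=O(1)$. If $P$ is a best reply to $\sigma$ at $v$, then
\[
v\leq Pv+e+|\eta|,\qquad v\geq\bar P^\sigma v-e-|\eta| .
\]
If $\tp v-\bt v$ tended to infinity along a subsequence, for some choice of
$\sigma$ and $v$, Lemma~\ref{l-levels} would contradict (T3). So this
difference is bounded. Lemma~\ref{l-max} bounds the two tails of $v$.
\end{proof}

From now on, slopes are scalars, and Step~3 of the algorithm reads
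$f^{\sigma_{k+1}}(v^k)=f(v^k)$. An invariant half-line $(\eta^*,v^*)$ of $f$
is invariant under some $f^\sigma$. Hence $\eta^*+v^*=f(v^*)$, and (T7)
applies. We write
\[
y^*_i=r_i+v^*[i],\qquad \sigma^*(i)=a(y^*_i),\qquad P^*_i=p(y^*_i).
\]
Since $f(v^k)=f^{\sigma_{k+1}}(v^k)\leq\eta^k+v^k$, iterating these operators
gives $\eta^*\leq\eta^k$ and $\eta^{k+1}\leq\eta^k$. Unless stated otherwise,
we normalize by $\tp v^k=\tp v^*=0$.

\section{The limit tree}\label{s-tree}

\subsection{Causal vectors}
A sequence of labelings is \emph{causal} if its defect tends to zero. A
sequence of vectors $u$ is \emph{causal} if $u_I-D(\lambda_I)\to0$ in
probability, for a causal labeling $\lambda$ and some functions $D=D_n$. This
applies also to strategies and selections, whose values we code by integers.

The pair formed by two causal labelings is causal, by subadditivity of
entropy. The labeling $i\mapsto(\lambda_i,\hat r_i,\lambda[i])$ has defect at
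most $\df(\lambda)$. Hence, if $\lambda$ is causal, so is the labeling which
records $\lambda$ and $\hat r$ along all walks of a fixed length from $i$.

The next lemma shows that an approximate solution of a linear equation can be
rounded so that its value at a state is almost determined by its values at the
successors.

\begin{lem}\label{l-round}
Let $P$ be a selection. Suppose that $\|u\|_q=O(1)$ and that $u-Pu-e\to0$ in
probability. Then there is a vector $\hat u$ taking $n^{o(1)}$ values such
that $\hat u-u\to0$ in probability and
$H(\hat u_I\mid P_I,e_I,\hat u[I])\to0$.
\end{lem}
\begin{proof}
Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. Let $u'$ be the
truncation of $u$ to $[-1/\varepsilon,1/\varepsilon]$. Let $[x]$ denote $x$
rounded down to a multiple of $\varepsilon^2$ and then truncated to the same
interval. We \emph{pin} the states at which $|u'-Pu'-e|>\varepsilon^2$. By
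Markov's inequality and~\eqref{e-M}, their proportion is
$O(\varepsilon)+o(1)$. We also pin each state independently with probability
$\varepsilon$. The equations
\[
\hat u_i=[u'_i]\ \text{ if $i$ is pinned},\qquad
\hat u_i=[e_i+(P\hat u)_i]\ \text{ otherwise},
\]
have a solution, since they define an order preserving self-map of a finite
lattice.

The error $x=|\hat u-u'|$ is at most $2/\varepsilon$ everywhere and at most
$\varepsilon^2$ at pinned states. At the other states it satisfies
$x\leq2\varepsilon^2+Px$. Let $L=\lceil\varepsilon^{-3/2}\rceil$, and let
$z_i$ be the probability that the first $L$ positions of the chain $P$ started
at $i$ are not pinned. Then
\[
x_i\leq(2L+1)\varepsilon^2+2z_i/\varepsilon .
\]
By (T2), the mean of $z_I$ over the random pinning is at most
$(1-\varepsilon)^L+o(1)$. So, for some choice of the pinning, the proportion
of pinned states is $O(\varepsilon)+o(1)$ and
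$\EE x_I=O(\sqrt\varepsilon)+o(1)$. As $\hat u$ takes $O(\varepsilon^{-3})$
values, Fano's inequality bounds the conditional entropy by
$O(\varepsilon\log(1/\varepsilon))+o(1)$. It remains to let $\varepsilon$ tend
to zero slowly with $n$.
\end{proof}

\begin{lem}\label{l-causal}
There are integers $L_n\to\infty$ such that $v^{k(n)}$ is causal whenever
$k(n)\leq L_n$. The vector $v^*$ is causal, and so is every uniformly bounded
$u$ such that $u-P^*u\to0$ in probability.
\end{lem}
\begin{proof}
The strategy $\sigma_0$ is causal. Fix $k$, and suppose that $\sigma_k$ is
causal, with labeling $\lambda$. Let $P$ be a best reply to $\sigma_k$ at
$v^k$. Apply Lemma~\ref{l-round} to $v^k$, with
$e_i=\ip{P_i}{\hat r_i}-\eta^k$, and call the result $\hat v$. By (T5), the
vector $\hat y_i=\hat r_i+\hat v[i]$ lies in the same cell as $r_i+v^k[i]$ for
all but $o(n)$ states. At these states,
\[
P_i=p(\sigma_k(i),\hat y_i),\qquad \sigma_{k+1}(i)=a(\hat y_i).
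\]
The defect of the labeling $(\lambda,P,\hat v)$ is at most
\[
\df(\lambda)+H(P_I\mid\lambda_I,\hat r_I,\hat v[I])
+H(\hat v_I\mid P_I,\hat r_I,\hat v[I]),
\]
and the three terms tend to zero, the second by Fano's inequality. Hence $v^k$
and $\sigma_{k+1}$ are causal. This holds for every fixed $k$, and a diagonal
argument gives $L_n$.

The same argument, with $P^*_i=p(\hat y_i)$ and without $\lambda$, gives a
causal labeling $(P^*,\hat v^*)$. For the last assertion, add to this labeling
the vector $\hat u$ of Lemma~\ref{l-round}, with $e=0$.
\end{proof}

\subsection{Passage to the limit}
Take countably many causal sequences $u^j$ with $\|u^j\|_q=O(1)$. Unfold the
graph from $I$ into the rooted $d$-ary tree, and mark the arcs by their
rewards and the vertices by the values of the $u^j$. For a marked tree
$\omega$, let $r(\omega)\in\R^d$ be the rewards at the root, and let
$\omega_z$ be the subtree at the vertex $z$. Vertices are words over $[d]$.

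\begin{lem}\label{l-limit}
Along a subsequence, the law of the marked tree converges weakly to a law
$\PP$. Under $\PP$, the variables $r(\omega),\omega_1,\dots,\omega_d$ are
independent, each $\omega_s$ has law $\PP$, and $r(\omega)$ has density
$\varphi^{\otimes d}$. The marks $U_j$ of the root satisfy
$\EE|U_j|^q\leq C\limsup\|u^j\|_q^q$, with $C$ independent of $j$.
\end{lem}
\begin{proof}
By (T1), (T4) and~\eqref{e-M}, each mark has a bounded moment of order $q$.
This gives tightness and, by Fatou's lemma, the last assertion. Fix a depth
and finitely many indices $j$. The corresponding marks are approximated in
probability by functions of a single causal labeling. Applying (T6) to this
labeling gives the stated joint law for these marks, and such marks generate
the Borel field.
\end{proof}

On the tree, equalities and inclusions are understood up to null sets. For a
function $U$, put $U[\omega]=(U(\omega_s))_{s\in[d]}$. The vector
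$r(\omega)+U[\omega]$ has a positive density conditionally on
$\omega_1,\dots,\omega_d$, so it is almost surely regular.

We define $T$ as before. A \emph{selection} is now a measurable map $P$ with
values in $\sP$, acting by $PU(\omega)=\ip{P(\omega)}{U[\omega]}$. A set $S$
is \emph{closed} for $P$ if $\PP(S)>0$ and $P\one_S=1$ on $S$. A minimal
closed set is a \emph{final class}. Two distinct final classes are disjoint.

\begin{lem}\label{l-treemax}
Let $P$ be a selection on the tree.
\begin{enumerate}
\item[(i)] Every closed set contains a final class.
\item[(ii)] Let $U\in L^q$ satisfy $U+g\leq PU$, with $g\geq0$. Then $U$
attains its essential supremum on a closed set, and $g=0$ on this set. On each
final class, $U$ is constant and $g=0$.
\item[(iii)] There is a constant $C$ such that
$\EE\,T^t\one_S\leq C\,\PP(S)^{1/q}$ for all $t$ and all measurable $S$.
\end{enumerate}
\end{lem}
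\begin{proof}
Let $\delta_0=1/(4d^2)$, and let $U\geq0$ satisfy $\PP(U>0)\leq\delta_0$. If
$U[\omega]$ has a single nonzero coordinate, then $TU(\omega)$ is at most
$\rho$ times this coordinate. In all cases it is at most the largest
coordinate. By independence,
\begin{equation}\label{e-treespread}
\EE(TU)^q\leq(d\rho^q+d^2\delta_0)\,\EE U^q\leq\tfrac12\,\EE U^q .
\end{equation}

(i) By~\eqref{e-treespread}, closed sets have probability greater than
$\delta_0$. Starting from a closed set $S_1$, choose a closed set
$S_{l+1}\subset S_l$ whose probability is within $1/l$ of the infimum over the
closed subsets of $S_l$. The intersection of these sets is closed and minimal.

(ii) Let $c$ be the least number with $\PP(U>c)\leq\delta_0$, so that
$\PP(U\geq c)\geq\delta_0$. Since $(U-c)_+\leq T(U-c)_+$,
inequality~\eqref{e-treespread} gives $U\leq c$. It follows that $\{U=c\}$ is
closed and that $g$ vanishes on it. Now let $F$ be a final class, and choose
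$c'$ such that $U'=(U-c')_+\one_F$ is not zero. We have $U'\leq PU'$, so $U'$
attains its supremum on a closed subset of $F$, which must be $F$. Thus $U$ is
constant on $F$, and then $g=0$ on $F$.

(iii) Put $U_0=\one_S$, $c_l=(\EE U_l^q/\delta_0)^{1/q}$ and
$U_{l+1}=T(U_l-c_l)_+$. By Markov's inequality and~\eqref{e-treespread},
$\EE U_l^q\leq2^{-l}\PP(S)$. By induction,
$T^t\one_S\leq U_t+\sum_{l<t}c_l$, and the bound follows.
\end{proof}

\section{Degenerate iterations on the limit tree}\label{s-deg}

Let $\PP$ be a law as in Lemma~\ref{l-limit}. A \emph{degenerate run} with
mean payoff $\eta$ is a family $(V_j)_{j\in\Z}$, bounded in $L^q(\PP)$, such
that
\begin{equation}\label{e-run}
\eta+V_j=\Phi_{a(Y_{j-1})}(Y_j),\qquad\text{where }\
Y_j(\omega)=r(\omega)+V_j[\omega].
\end{equation}
We put $A_j=a(Y_{j-1})$ and $P_j=p(A_j,Y_j)$. Subtracting two consecutive
equations gives
\begin{equation}\label{e-diff}
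V_j-V_{j-1}+g_j=P_j(V_j-V_{j-1}),
\end{equation}
where $g_j$ is the sum of two nonnegative terms:
\begin{equation}\label{e-g}
g_j=\big(\Phi_{A_{j-1}}(Y_{j-1})-\Phi(Y_{j-1})\big)
+\big(\Phi_{A_j}(Y_{j-1})-\ip{P_j}{Y_{j-1}}\big).
\end{equation}

\begin{lem}\label{l-inherit}
On a final class $F$ of $P_j$, the function $V_j-V_{j-1}$ is constant,
$A_{j-1}=A_j$, and $P_{j-1}=P_j=p(Y_{j-1})$. In particular, $F$ is a final
class of $P_{j-1}$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{l-treemax}(ii) to~\eqref{e-diff}. Both terms of~\eqref{e-g}
vanish on $F$. Since $Y_{j-1}$ is regular, the conclusion follows from (A2).
\end{proof}

The next result is the central step. If there were a second class, one could
graft it, in diluted form, onto any of exponentially many leaves of a tree of
the first class. The resulting events would be disjoint and too likely.

\begin{thm}\label{t-unique}
In a degenerate run, each selection $P_j$ has exactly one final class, and
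this class does not depend on $j$.
\end{thm}
\begin{proof}
By Lemmas~\ref{l-treemax}(i) and~\ref{l-inherit} and a shift of the index, it
is enough to show that $P_1$ cannot have two final classes $F\neq F'$. Suppose
that it does. In the rest of the proof, $j$ ranges over the integers $j\leq0$.
Write $\chi(y)=(a(y),p(y))$.

By Lemma~\ref{l-inherit}, $F$ is closed for $P_0$, and there are constants
$c_j$ such that
\[
V_j=V_0+c_j\quad\text{and}\quad\chi(Y_j)=\chi(Y_0)\qquad\text{on }F .
\]
These constants are bounded, because the run is bounded in $L^q$. The same
holds on $F'$, with other constants. Hence the function
\[
e=\sup_j|V_j-V_0-c_j|
\]
vanishes on $F$ and is bounded on $F'$.

\smallskip\noindent{\em Step 1: for all $\varepsilon,R>0$, the set
$Z_{\varepsilon,R}=\{\omega\notin F:\ e\leq\varepsilon,\ |V_0|\leq R\}$ has
positive probability.}
Suppose that $\{\omega\notin F:e\leq x\}$ has positive probability, which is
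true for large $x$ thanks to $F'$. Fix a cell, let $p$ be the value of
$p(\cdot)$ on it, and choose $s$ with $p_s>0$. Consider the event on which:
\begin{itemize}
\item $\omega_s\notin F$, $e(\omega_s)\leq x$, and the other children of the
root are in $F$;
\item the closed sup-norm ball of radius $x$ around $Y_0$ lies in the cell,
and $|\ip p{Y_0}-\eta|<R$.
\end{itemize}
The second condition asks $Y_0$ to lie in a nonempty open set, so this event
has positive probability. On it, all the $Y_j$ are in the cell. Thus $P_j=p$
and $V_j=\ip p{Y_j}-\eta$, which gives $e\leq\rho x$ and $|V_0|\leq R$.
Moreover $\omega\notin F$, since $F$ is closed. So $Z_{\rho x,R}$ has positive
probability, and we can iterate.

\smallskip\noindent{\em Step 2: the decisions on $F$ are stable.}
Call a sequence of regular vectors $(y_j)$ \emph{$\varepsilon$-stable} if
$\chi$ takes a single value on the set of regular vectors at sup-distance at
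most $\varepsilon$ from one of the $y_j$. We claim that, almost surely on $F$,
the sequence $(Y_j)$ is $\varepsilon$-stable for some $\varepsilon>0$.

For a cell $\mathcal C$, consider the open set
$O=\bigcup_j(\mathcal C-V_j[\omega])$. Since $\mathcal C$ is an open convex
cone, $\overline O+\mathcal C\subset O$. So a line directed by a fixed vector
of $\mathcal C$ meets the boundary of $O$ at most once, and this boundary has
Lebesgue measure zero. The vector $r(\omega)$ has a density and is independent
of the children, so almost surely it is not on this boundary. Now let
$\omega\in F$, and let $\mathcal C$ be a cell on which $\chi\neq\chi(Y_0)$.
Then $r(\omega)\notin O$, so $r(\omega)$ is at positive distance from $O$.
There are finitely many cells, and the claim follows.

\smallskip\noindent{\em Step 3: many leaves can be replaced.}
Let $t\geq1$. For a vertex $z$ of depth $t$, let $W(z)$ be the product of the
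probabilities that $P_0$ gives to the arcs leading to $z$. Then
$\sum_zW(z)=1$ and $W(z)\leq\rho^t$. Let $r_z$ be the reward of the last of
these arcs, and let $X^z_j=r_z+V_j(\omega_z)$. We call $(X^z_j)_j$ the
\emph{input} at $z$. The \emph{outside data} are the other rewards down to
depth $t$ and the other subtrees rooted at depth $t$. By Lemma~\ref{l-limit},
the outside data, $r_z$ and $\omega_z$ are independent.

Through~\eqref{e-run}, the outside data and the input determine $Y_j$, $V_j$
and $P_j$, for all $j\leq0$, at all vertices of depth less than $t$. Let $B_z$
be the set of $x\in[-R,R]$ for which this computation, made with the input
$(x+c_j)_j$, has the following outcome:
\begin{enumerate}
\item[(a)] $(Y_j)$ is $\varepsilon$-stable at every strict ancestor of $z$;
\item[(b)] $W(z)>0$, and $\omega_{z'}\in F$ for every other vertex $z'$ of
depth $t$ with $W(z')>0$;
\item[(c)] $e=0$ and $|V_0|\leq R$ at the root.
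\end{enumerate}
The set $B_z$ depends only on the outside data.

We now choose the parameters. The sum $\sum_zW(z)\one_{\{|X^z_0|>R\}}$ is at
most $T^{t-1}\one_{\{\|Y_0\|_\infty>R\}}$. By Lemma~\ref{l-treemax}(iii), we
can choose $R$ so that its expectation is at most $\PP(F)/8$ for every $t$,
and so that $\PP(|V_0|>R)\leq\PP(F)/8$. Let
\[
c_R=\frac{\min_{|x|\leq2R}\varphi(x)}{\sup\varphi}>0,
\]
and choose $t$ such that $c_R\rho^{-t}\PP(F)>2$. By Step~2, we can then choose
$\varepsilon$ so that, with probability at least $1-\PP(F)/4$, the sequence
$(Y_j)$ is $\varepsilon$-stable at every vertex of depth less than $t$ whose
subtree is in $F$.

Suppose that this last event occurs, that $\omega\in F$, and that
$|V_0|\leq R$. As $F$ is closed, every $z$ with $W(z)>0$ and $|X^z_0|\leq R$
satisfies $\omega_z\in F$ and $X^z_0\in B_z$. Weighting by $W(z)\leq\rho^t$,
we obtain
\begin{equation}\label{e-many}
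\sum_z\PP(\omega_z\in F,\ X^z_0\in B_z)\geq\rho^{-t}\,\PP(F)/2 .
\end{equation}

\smallskip\noindent{\em Step 4: the replacement.}
Let $Z=Z_{\varepsilon,R}$ and $E_z=\{\omega_z\in Z,\ X^z_0\in B_z\}$. Write
$|B_z|$ for the Lebesgue measure of $B_z$. Integrating first over $r_z$ gives
\begin{equation}\label{e-energy}
\PP(E_z)\geq\PP(Z)\min_{|x|\leq2R}\varphi(x)\;\EE|B_z|
\geq c_R\,\PP(Z)\,\PP(\omega_z\in F,\ X^z_0\in B_z).
\end{equation}

On $E_z$, compare the true input with the input $(X^z_0+c_j)_j$. They differ
by at most $\varepsilon$ for each $j$, and they agree for $j=0$. By (a), the
decisions at the parent of $z$ are the same for both. So the two sequences
$(V_j)$ at the parent again differ by at most $\varepsilon$ and agree for
$j=0$. This propagates up to the root, and the weights $W$ are the same in the
two computations.

By (b), $z$ is then the only vertex of depth $t$ with $W(z)>0$ and
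$\omega_z\notin F$. Hence the events $E_z$ are disjoint, and $\omega\notin F$
on each of them. By (c), they are contained in $Z$. Combining~\eqref{e-many}
and~\eqref{e-energy}, we get
\[
\PP(Z)\geq\sum_z\PP(E_z)\geq\tfrac12c_R\rho^{-t}\PP(F)\,\PP(Z).
\]
By the choice of $t$, this forces $\PP(Z)=0$, contrary to Step~1.
\end{proof}

\begin{corollary}\label{c-tree}
Let $V^*\in L^q$ satisfy $\bar\eta+V^*=\Phi(Y^*)$, where
$Y^*(\omega)=r(\omega)+V^*[\omega]$. Then the selection $p(Y^*)$ has only one
final class. For every degenerate run with mean payoff $\eta\geq\bar\eta$,
there are bounded constants $c_j$ such that $V_j-c_j\to V^*$ almost surely as
$j\to+\infty$.
\end{corollary}
\begin{proof}
The constant family equal to $V^*$ is a degenerate run, so $p(Y^*)$ has a
unique final class $F^*$.

Let $F$ be the final class of the given run. By Lemma~\ref{l-inherit}, after
subtracting bounded constants we may suppose that all the $V_j$ agree on $F$.
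By~\eqref{e-diff} and Lemma~\ref{l-treemax}, the function $V_j-V_{j-1}$
attains its supremum on a closed set, and this set contains $F$. Hence
$V_j\leq V_{j-1}$, and $V_j$ decreases to some $V\in L^q$.
By~\eqref{e-diff}, $g_j\to0$. The first term of~\eqref{e-g} then gives
$\eta+V=\Phi(Y)$, where $Y(\omega)=r(\omega)+V[\omega]$.

It remains to show that $U=V-V^*$ is constant. Let $P'=p(a(Y^*),Y)$. From
$\Phi(Y)\leq\ip{P'}Y$ we get
\[
U+(\eta-\bar\eta)+g'\leq P'U,\qquad g'=\Phi(Y^*)-\ip{P'}{Y^*}\geq0 .
\]
By Lemma~\ref{l-treemax}(ii), $\eta=\bar\eta$, and $U$ attains its supremum on
a set which is closed for $P'$ and on which $g'=0$. On this set $P'=p(Y^*)$,
so the set contains $F^*$. Similarly, with $P''=p(a(Y),Y^*)$,
\[
-U+g''\leq P''(-U),\qquad g''=\ip{P''}{Y^*}-\Phi(Y^*)\geq0,
\]
and the set where $U$ attains its infimum also contains $F^*$.
\end{proof}

\section{Convergence of the algorithm}\label{s-conv}

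We return to the finite games, and measure errors by
$\osc(u)=\min_{c\in\R}\|u-c\|_{2q}$.

\subsection{Reaching a neighborhood of the solution}

\begin{lem}\label{l-global}
Let $L_n\to\infty$. Every subsequence has a further subsequence along which
$\osc(v^{k(n)}-v^*)\to0$ for some indices $k(n)\leq L_n$.
\end{lem}
\begin{proof}
We may decrease $L_n$ so that Lemma~\ref{l-causal} applies. The numbers
$\eta^k$ are nonincreasing and bounded. So $[0,L_n]$ contains an interval of
length $\lfloor\sqrt{L_n}\rfloor$ over which they vary by $O(L_n^{-1/2})$. Let
$l=l(n)$ be an integer nearest to its midpoint. Pass to a subsequence along
which $\eta^l\to\eta$ and $\eta^*\to\bar\eta\leq\eta$, and apply
Lemma~\ref{l-limit} to $v^*$ and the vectors $v^{l+j}$, $j\in\Z$.

By Lemma~\ref{l-bounded}, the limits $V^*$ and $V_j$ are bounded in $L^q$. The
condition that $\eta+x=\Phi_a(y)$ for some $a$ minimizing $\Phi_a(y')$ is
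closed in $(\eta,x,y,y')$, so it passes to the limit. Since $Y_{j-1}$ is
almost surely regular, $(V_j)$ is a degenerate run. Likewise
$\bar\eta+V^*=\Phi(Y^*)$.

By Corollary~\ref{c-tree}, if $j=j(n)$ tends to infinity slowly enough, then
$l+j\leq L_n$ and $v^{l+j}-v^*-c_j\to0$ in probability. These vectors are
bounded in $L^{4q}(m)$, so they tend to zero in $L^{2q}(m)$.
\end{proof}

\begin{lem}\label{l-indec}
Along no subsequence does $P^*$ have two disjoint almost closed sets.
\end{lem}
\begin{proof}
Let $S,S'$ be such sets, and put $u=\frac1L\sum_{l<L}(P^*)^l\one_S$. Then
$0\leq u\leq1$ and $|u-P^*u|\leq1/L$. If $L\to\infty$ slowly enough, then
outside $o(n)$ states we have $u=1$ on $S$ and $u=0$ on $S'$. By
Lemmas~\ref{l-causal} and~\ref{l-limit}, the pair $(v^*,u)$ has a limit
$(V^*,U)$ along a subsequence. The function $U$ has values in $[0,1]$, is
fixed by the selection $p(Y^*)$, and takes each of the values $0$ and $1$ with
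positive probability. So $\{U=0\}$ and $\{U=1\}$ are disjoint closed sets,
contrary to Corollary~\ref{c-tree}.
\end{proof}

\subsection{Geometric decrease of the error}

\begin{lem}\label{l-local}
There are constants $C_1\geq1$ and $\tau$, depending only on $d$ and $\rho$,
with the following property. Suppose that $\osc(v^k-v^*)\leq\varepsilon$, for
indices $k=k(n)$ and positive numbers $\varepsilon=\varepsilon_n\to0$. Then
$\sigma_{k+1}=\sigma^*$ outside $o(n)$ states, $\eta^{k+1}-\eta^*\to0$, and
for large $n$,
\[
\osc(v^{k+1}-v^*)\leq C_1\varepsilon,\qquad
\osc(v^{k+\tau}-v^*)\leq\varepsilon/2 .
\]
\end{lem}
\begin{proof}
Put $u^j=v^{k+j}-v^*$ and $\theta_j=\eta^{k+j}-\eta^*\geq0$. Choose the
additive constants so that $\|u^0\|_{2q}\leq\varepsilon$, and $\bt u^j=0$ for
$j\geq1$.

\smallskip\noindent{\em One iteration.}
Let $g_i=\Phi_{\sigma_{k+1}(i)}(y^*_i)-\Phi(y^*_i)$. The action
$\sigma_{k+1}(i)$ is optimal at $y^*_i+u^0[i]$, so $0\leq g\leq2Mu^0$. If
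$\sigma_{k+1}(i)\neq\sigma^*(i)$, then $g_i\geq\gap(y^*_i)$. By (T5), this
happens at $o(n)$ states only. Using H\"older's inequality, we deduce that
\[
\|g\|_{2q}\leq2\Lambda\varepsilon,\qquad\|g\|_q=o(\varepsilon).
\]
Let $P$ and $Q$ be best replies to $\sigma_{k+1}$ at $v^{k+1}$ and at $v^*$
respectively. Then $Q=P^*$ outside $o(n)$ states. With
$g'_i=\ip{Q_i-P_i}{y^*_i}\geq0$, we have
\begin{equation}\label{e-two}
\theta_1+u^1+g'=Pu^1+g,\qquad \theta_1+u^1\geq Qu^1+g .
\end{equation}
Lemma~\ref{l-max} gives $\theta_1=o(\varepsilon)$.

We claim that $\tp u^1=o(\varepsilon)$. Otherwise, along a subsequence,
Lemma~\ref{l-levels} applies to~\eqref{e-two}, with $e=g+\theta_1$. It gives
disjoint sets $S$ and $S'$, almost closed for $P$ and $Q$. Since
$\tp u^1-\bt u^1=O(1)$ by Lemma~\ref{l-bounded}, it also gives $\one_Sg'\to0$
in probability. By (T5), $P=Q$ at all but $o(n)$ states of $S$. So both sets
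are almost closed for $P^*$, contrary to Lemma~\ref{l-indec}.

Applying Lemma~\ref{l-max} to $u^1$ and $-u^1$, we now obtain
\[
\|u^1\|_{2q}\leq(2\Lambda C_0+o(1))\varepsilon,\qquad
\|u^1\|_q=o(\varepsilon),\qquad \|(u^1)_-\|_{2q}=o(\varepsilon).
\]
So we can take $C_1=3\Lambda C_0$. Repeating the argument gives, for every
fixed $j\geq1$,
\begin{equation}\label{e-small}
\|u^j\|_{2q}=O(\varepsilon),\qquad
\theta_j+\|u^j\|_q+\|(u^j)_-\|_{2q}=o(\varepsilon).
\end{equation}

\smallskip\noindent{\em Several iterations.}
Let $j\geq1$ and $D=u^{j+1}-u^j$. We have
\[
\eta^{k+j+1}+v^{k+j+1}=f^{\sigma_{k+j+1}}(v^{k+j}+D)\leq f(v^{k+j})+TD .
\]
Moreover $f(v^{k+j})$ is at most $\eta^{k+j}+v^{k+j}$, and at most
$\eta^*+v^*+Tu^j$. Hence
\[
D\leq TD+\theta_j,\qquad u^{j+1}\leq Tu^j+TD .
\]
By~\eqref{e-top} and~\eqref{e-small}, $\tp D\leq o(\varepsilon)$. So the first
inequality and Lemma~\ref{l-max} give $\|D_+\|_{2q}=o(\varepsilon)$. Now
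iterate the second inequality $t_0$ times, and put $x=(u^j)_+$.
Using~\eqref{e-M} and~\eqref{e-small}, we get
\[
\|u^{j+t_0}\|_{2q}\leq\|T^{t_0}x\|_{2q}+o(\varepsilon).
\]
Since $T^{t_0}x\leq\tp x+T^{t_0}(x-\tp x)_+$ and $\tp x=o(\varepsilon)$,
Lemma~\ref{l-spread} yields
\[
\|u^{j+t_0}\|_{2q}\leq\tfrac12\|u^j\|_{2q}+o(\varepsilon).
\]
It suffices to take $\tau=1+lt_0$, with $2^l\geq8\Lambda C_0$.
\end{proof}

\subsection{The number of iterations}

\begin{thm}\label{t-main}
Fix a rule satisfying {\rm (A1)--(A3)} and a reward law as in
Section~\ref{s-model}. Run Algorithm~\ref{algo}, which starts from a constant
strategy, on the random game with $n$ states.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $d$ and $\rho$, such
that $N\leq C\log n$ with probability tending to one.
\item[(ii)] If $k_n\to\infty$, then the proportion of states at which
$\sigma_{k_n}$ differs from the optimal strategy $\sigma_N$, and the error
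$\|\eta^{k_n}-\eta^N\|_\infty$, tend to zero in probability.
\item[(iii)] If the map $a(\cdot)$ is not constant, then $N\to\infty$ in
probability.
\end{enumerate}
\end{thm}
\begin{proof}
If one of these assertions failed, Lemma~\ref{l-typical} would give a typical
sequence of games along which the corresponding deterministic assertion fails.
So we work with a typical sequence, and we may pass to subsequences.

(i) If $\osc(v^k-v^*)=0$, the algorithm has stopped by iteration $k$. Thus
Lemma~\ref{l-local} implies, by contradiction, that there is
$\varepsilon_0\in(0,1)$ such that, for large $n$ and every $k$ with
$\osc(v^k-v^*)\leq\varepsilon_0$,
\begin{equation}\label{e-contract}
\osc(v^{k+1}-v^*)\leq C_1\osc(v^k-v^*),\qquad
\osc(v^{k+\tau}-v^*)\leq\tfrac12\osc(v^k-v^*).
\end{equation}
By Lemma~\ref{l-global}, the error is at most $\varepsilon_0$ at some index
not exceeding $\log n$. It is therefore at most $n^{-3}$ at some index
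$k\leq\log n+\tau\lceil3\log_2n\rceil$, and at most $C_1n^{-3}$ at index
$k+1$.

By (T1), $\|u\|_\infty=O(n^{1/(2q)})\|u\|_{2q}$. So, up to constants, $v^k$
and $v^{k+1}$ are within $o(n^{-2})$ of $v^*$ in the sup-norm. By (T7), the
vectors $r_i+v^k[i]$ and $r_i+v^{k+1}[i]$ lie in the cell of $y^*_i$, for
every $i$. Hence $\sigma_{k+1}=\sigma^*$ and
$f(v^{k+1})=f^{\sigma^*}(v^{k+1})$, which means that $N\leq k+1$.

(ii) By (T7), $\sigma_N=\sigma^*$ and $\eta^N=\eta^*$. Lemma~\ref{l-global}
gives, along a subsequence, indices $l\leq k_n-1$ with $\osc(v^l-v^*)\to0$.
By~\eqref{e-contract}, $\osc(v^{k_n-1}-v^*)\leq C_1^\tau\osc(v^l-v^*)$. The
first two conclusions of Lemma~\ref{l-local} give the result.

(iii) Suppose that $N$ equals a fixed $k$ along a subsequence. Apply
Lemma~\ref{l-limit} to $v^0,\dots,v^k$, and let $\eta_j=\lim\eta^j$ along a
further subsequence. The limits satisfy $\eta_j+V_j=\Phi_{A_j}(Y_j)$, with
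$A_0=a_0$ and $A_j=a(Y_{j-1})$ for $j\geq1$. The stopping test gives
$A_k=a(Y_k)$. We show that $A_j=a(Y_j)$ implies $A_{j-1}=a(Y_{j-1})$ when
$j\geq1$. This leads to $a(Y_0)=a_0$ almost surely, which is impossible
because $Y_0$ has a positive density.

Let $G$ be the set of $x\in\R^d$ such that $a(y+x)=a(y)$ for almost every $y$.
It is an additive group, stable under positive scaling, hence a linear
subspace. It is proper, because $a(\cdot)$ is not constant. Let
$U=V_j-V_{j-1}$. Since $a(Y_j)=a(Y_{j-1})$ and $\varphi>0$, we have
$U[\omega]\in G$ almost surely. The coordinates of $U[\omega]$ are independent
copies of $U$. If $U$ were not constant, $G$ would contain all the coordinate
axes. So $U$ is constant, and
\[
\Phi_{A_{j-1}}(Y_{j-1})-\Phi(Y_{j-1})=\eta_{j-1}-\eta_j .
\]
The left side always equals one of the finitely many variables
$\ip{p-p'}{Y_{j-1}}$, none of which has an atom outside zero. Hence both sides
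vanish, and $A_{j-1}=a(Y_{j-1})$.
\end{proof}

\section{Richman games and other examples}\label{s-ex}

\subsection{Richman games and tug-of-war with noise}

\begin{lem}\label{l-full}
Suppose that {\rm (A1)} holds, that $d\geq4$, and that for each $a$ the
supports of the vectors of $\sP_a$ cover $[d]$. Then {\rm (A3)} holds.
\end{lem}
\begin{proof}
We have $\alpha(x)=x^d$ and $\beta(x)\leq\binom d2x^2$. Take
$x_0=1/(\mathrm e\binom d2)$. The condition on $\beta$ follows from
$\ent(x)<x\log(\mathrm e/x)$. For $z=1-x\in[x_0,1)$, the inequality
$-\log(1-z)\geq z$ gives
\[
\ent(x)+x\log\alpha(x)\leq z\big(\log(1/z)-(d-1)(1-z)\big).
\]
The last factor is convex in $z$ and vanishes at $z=1$. At $z=x_0$ it equals
$2+\log\binom d2-d+2/(\mathrm ed)$. This number is less than $-0.02$ for
$d=4$, and decreases with $d$ from there.
\end{proof}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis of $\R^d$. The
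\emph{Richman rule} has $A=[d]$ and
$\sP_a=\{(\mathbf e_a+\mathbf e_s)/2: s\neq a\}$. For $d\geq3$, a regular
vector has distinct coordinates, and the unique best action of \MIN\ is to
name the smallest one. Thus $\Phi(y)=(\max y+\min y)/2$, and $f$ is the
operator~\eqref{e-richman}.

\emph{Tug-of-war with noise} $\varepsilon\in(0,1)$ has $A=[d]$, and $\sP_a$
consists of the vectors
$(1-\varepsilon)(\mathbf e_a+\mathbf e_s)/2+\varepsilon\one/d$ for all
$s\in[d]$. Both rules satisfy (A1) and (A2).

\begin{corollary}
Let $d\geq4$, and let the rewards be as in Section~\ref{s-model}. For the
Richman rule and for tug-of-war with fixed noise, all three conclusions of
Theorem~\ref{t-main} hold, from any initial strategy chosen independently of
the game.
\end{corollary}
\begin{proof}
Lemma~\ref{l-full} gives (A3). Both rules are symmetric in the arcs.
Renumbering the arcs of each state therefore turns the initial strategy into a
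constant one, without changing the law of the game.
\end{proof}

Taking $d=10$ and $\zeta_{is}$ uniform in $\{0,1\}$ gives the random Richman
games of~\cite[\S 7.1]{acdg}, with rewards perturbed by a Gaussian noise of
any fixed size.

\subsection{Games in which each pair of actions has its own successors}
Let \MIN\ have $k_1$ actions and \MAX\ have $k_2$, with $k_1k_2\geq2$. Give
each pair of actions its own block of $\ell\geq2$ arcs, with a fixed positive
probability vector on this block. Then (A1) holds, and so does (A2), since the
sets $\sP_a$ are disjoint.

\begin{corollary}
Theorem~\ref{t-main} applies to this rule if $k_1=k_2$ and $\ell\geq4$, and
also if $k_1k_2<2^{\ell-2}$.
\end{corollary}
\begin{proof}
In the first case, put $k=k_1$. Then $\beta(x)\leq k^2x^4$ and
$\alpha(x)\leq kx^{4k}$. Take $x_0=(\mathrm ek^2)^{-1/3}$, and use
$\ent(x)<x\log(\mathrm e/x)$. This gives the condition on $\beta$. For
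$x\leq1-x_0$, it gives $\ent(x)+x\log\alpha(x)<x(1+\log k-3kx_0)$, and
$3kx_0=3(k/\mathrm e)^{1/3}\geq2+\log k$.

In the second case, take $x_0=1/2$. On $(0,1/2]$ we have
$\alpha(x)\leq\beta(x)\leq k_1k_2x^\ell$ and $\ent(x)\leq2x\log(1/x)$, which
gives both conditions.
\end{proof}

When $k_2=1$, Algorithm~\ref{algo} is Howard's algorithm for a Markov decision
process with mean payoff. For $k_1<2^{\ell-2}$, it therefore finds an optimal
strategy after solving $O(\log n)$ linear systems, with probability tending to
one.

\appendix
\section{Details of the estimates on the random data}

We prove Lemma~\ref{l-typical}. Apart from the bound on $\sum_iw_i^2$, each
property follows from countably many events whose probabilities tend to one. A
diagonal argument combines them into a single sequence of events. Property
(T4) is the law of large numbers.

\paragraph{Property (T2)}
The probability that some set of $k\leq cn$ states spans more than
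$(1+\gamma)k$ arcs is at most
\[
\sum_{1\leq k\leq cn}\binom nk2^{dk}(k/n)^{(1+\gamma)k}
\leq\sum_{1\leq k\leq cn}\big(\mathrm e\,2^d(k/n)^\gamma\big)^k .
\]
For small $c$, this tends to zero by dominated convergence. For fixed $L$, the
expected number of states whose out-neighborhood of depth $L$ is not a tree is
bounded.

\paragraph{Property (T1)}
Two distinct directed cycles with a common state have together more arcs than
states. By the preceding estimate, if $\ell_n\to\infty$ slowly, then with
probability tending to one the cycles of length at most $\ell_n$ are disjoint.
Call these cycles short.

Choose $b\geq2$ with $\rho^{b/2}\leq1/(4d)$. Then choose $\Lambda_0$ such that
$\EE((1+X)/\Lambda_0)^b\leq1/(4d)$ for all $n$, where $X$ is binomial with
parameters $dn$ and $1/n$. Let $D_j$ be the in-degree of $j$. Give an arc
entering $j$ the factor $\rho^{1/2}$ if it lies on a short cycle, and the
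factor $\max(\rho^{1/2},D_j/\Lambda_0)$ otherwise. The weight of a walk is the
product of its factors, and the empty walk has weight one. Let $w_j$ be the
supremum of the weights of the walks ending at $j$.

Condition on the presence of a given simple path or cycle with $t$ arcs. The
numbers of other arcs entering its $t$ heads are coordinates of a multinomial
vector. They are negatively associated~\cite{jp}, so the mean of a product of
nonnegative nondecreasing functions of them is at most the product of the
means. The $b$-th power of the weight thus has conditional mean at most
$(2d)^{-t}$. The expected number of simple paths of length $t$ ending at a
given state is at most $d^t$, and so is the expected number of cycles of
length $t$.

Short cycles have weight less than one. Hence, with probability at least
$1-\sum_{t>\ell_n}2^{-t}$, no cycle has weight greater than one. On this event
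each $w_j$ is attained by a simple path, and the integral of $w_j^b$ over the
event is at most $\sum_{t\geq0}2^{-t}=2$. By Markov's inequality,
$\sum_jw_j^2\leq4n/\varepsilon$ except with probability $\varepsilon/2+o(1)$.

Finally, $w_j$ is at least $w_i$ times the factor of any arc $i\to j$, and at
most one arc entering $j$ lies on a short cycle. This gives both inequalities
of (T1), with $\Lambda=\Lambda_0+\rho^{-1/2}$.

\paragraph{Property (T3)}
Of two disjoint sets, either the first has density at most $x_0$, or the
second has density at most $1-x_0$. Fix $c>0$ and a set $S$ of density
$x\in[c,x_0]$. Call $i\in S$ good if the arcs charged by some $p\in\sP$ all
end in $S$. The states of $S$ are good independently, with probability
$\beta(x)$. So the expected number of sets of this density with at most
$\gamma n$ states which are not good is at most
\[
\exp\big(n\,[\ent(x)+\ent(\gamma)+(x-\gamma)\log\beta(x)]\big).
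\]
By (A3) and compactness, this is exponentially small, uniformly in $x$, when
$\gamma=\gamma(c)$ is small. The same computation with $\alpha$ treats the
second set.

\paragraph{Property (T5)}
Condition on the graph and on $\zeta$. Two distinct final classes of the
Markov chain of a selection have mean payoffs which are independent
nondegenerate Gaussian variables, and hence almost surely different. So almost
surely every relative value comes from a selection with one final class.

Fix such a selection $P$. Its relative value $v$ is determined, up to a
constant, by the numbers $\ip{P_i}{r_i}$. Conditionally on these numbers, the
vectors $r_i$ are independent. For $p\neq p'$, the vector $p-p'$ has sum zero,
so it is not proportional to $P_i$. The conditional variance of
$\ip{p-p'}{r_i}$ is therefore bounded below by a positive constant. Thus the
events $\gap(r_i+v[i])\leq\varepsilon$ are conditionally independent, each of
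probability at most $C\varepsilon$. A union bound shows that the condition in
(T5) fails with probability at most $|\sP|^n2^n(C\varepsilon)^{\gamma n}$,
which tends to zero for small $\varepsilon$. The same argument shows that
almost surely all these gaps are positive.

\paragraph{Property (T6)}
It suffices to consider labelings with values in a fixed set of
$\lfloor n^{1/(3d)}\rfloor$ letters. There are $\exp(n^{1/2+o(1)})$ possible
laws $\mu$ of $(\lambda_I,\hat r_I,\lambda[I])$, at most. Let $\nu$ be the
first marginal of $\mu$, let $\mu'$ be the law of the last two components, and
let $K$ be the relative entropy of $\mu'$ with respect to
$\Gamma\otimes\nu^{\otimes d}$.

At most $\exp(nH(\mu))$ sequences of $n$ triples have empirical law $\mu$.
Such a sequence prescribes a labeling, the vectors $\hat r_i$, and the label
of the head of each arc. The random game agrees with this prescription with
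probability $\exp(-nH(\mu')-nK)$. So $\mu$ occurs with probability at most
$\exp(n[H(\mu)-H(\mu')-K])$, and $H(\mu)-H(\mu')$ is the defect. With
probability tending to one, all these labelings therefore satisfy
$K\leq\df(\lambda)+n^{-1/4}$. Pinsker's inequality gives (T6).

\paragraph{Property (T7)}
Generic uniqueness of the relative value is due to Akian, Gaubert and
Hochart~\cite{agh}; we include a short proof for our setting. The scalar
$\eta$ is the mean payoff, so it is unique. Let $v,v'$ be solutions with
$\min(v'-v)=0$ and $D=\max(v'-v)>0$. For $0<\varepsilon<D$, the map $f-\eta$
preserves the nonempty order interval
\[
[\,\max(v,\,v'-D+\varepsilon),\ \min(v',\,v+\varepsilon)\,],
\]
and so has a fixed point $u$ in it. The vector $u-v$ has minimum $0$ and
maximum $\varepsilon$. Almost surely, the gaps at $v$ are positive and the
selection $P$ at $v$ has one final class. For small $\varepsilon$ we then have
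$u-v=P(u-v)$, so $u-v$ is constant, a contradiction.

To bound the gaps, we translate the rewards inside a cone, as in~\cite{ls2}.
Condition again on the graph and on $\zeta$. Let $\mathcal C=(\mathcal C_i)$
be an assignment of cells to the states whose associated selection $P$ has one
final class. Let $R_{\mathcal C}$ be the set of rewards for which
$\eta+v=f(v)$ has a solution with $r_i+v[i]\in\mathcal C_i$ for all $i$. Up to
null sets, these sets are disjoint and cover all rewards for which a solution
exists.

Fix $i$ and a vector $z\in\mathcal C_i$, depending only on this cell, with
$\ip{P_i}z=0$ and $\gap(z)\geq1$. Adding $xz$ to $r_i$, for $x\geq0$, maps
$R_{\mathcal C}$ into itself, preserves the solution, and increases the gap at
$i$ by at least $x$. So, on each line in this direction, the points of
$R_{\mathcal C}$ at which this gap is less than $n^{-2}$ form an interval of
length at most $n^{-2}$, followed by a half-line contained in
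$R_{\mathcal C}$.

With probability tending to one, all $|\xi_{is}|$ are at most
$2\sqrt{\log n}$. Starting from such a point, the Gaussian density changes by
a factor $\exp(O(\sqrt{\log n}))=n^{o(1)}$ as $x$ runs over $[0,1]$. Hence the
points of $R_{\mathcal C}$ which satisfy this bound and have a gap less than
$n^{-2}$ at $i$ have probability at most $n^{-2+o(1)}$ times that of
$R_{\mathcal C}$. Summing over $\mathcal C$ and $i$ gives $n^{-1+o(1)}$, which
completes the proof.

\end{document}
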